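# Spanners in High Dimensions via Markov Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Har-Peled, Indyk and Sidiropoulos [HIS13] proved that $n$ points in Euclidean space have a spanner of dilation $O(c)$ with $O(n^{1+1/c^2}\log n\log c)$ edges. We strengthen the bound to $O(n\lambda^{1/c^2})$, where $\lambda\le n$ is the doubling constant of the point set. In particular, $O(n)$ edges suffice for dilation $O(\sqrt{\log\lambda})$.

The proof needs no linear structure. Every $n$-point metric of Markov type $p$ with constant $M$ has a spanner of dilation $O(Mc)$ with $O(n\lambda^{1/c^p})$ edges. Over the class of metrics with $M=1$, this is optimal up to constant factors in the dilation and the size, for any number of hops. We also determine the size exponent of 2-hop spanners in $\ell_r$, up to absolute constants, for all $r\ge2$. We do not improve the worst-case Euclidean exponent $1/c^2$ as a function of $n$ alone.

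## 1 Introduction

Let $(X,\rho)$ be a metric on $n\ge2$ points, and let $G$ be a graph on $X$ in which each edge $\{x,y\}$ has length $\rho(x,y)$. We call $G$ a *spanner of dilation $c$* if every two points $x,y$ are joined in $G$ by a path of length at most $c\rho(x,y)$. It is a *2-hop* spanner if two edges always suffice for such a path. Every metric has a spanner of dilation $O(c)$ with $O(n^{1+1/c})$ edges [ADD+93].

Two improvements of this bound are known in high dimensions. The first replaces $c$ in the exponent by a higher power. For Euclidean metrics, [HIS13] obtained $O(n^{1+1/c^2}\log n\log c)$ edges, and showed that the exponent is tight up to a constant for 2-hop spanners. Filtser and Neiman [FN22], and then Krauthgamer and Petruschka [KP25], treated $\ell_r$ for $1<r\le2$, reaching $\tilde O(n^{1+1/c^r})$ edges. For $r>2$, Krauthgamer, Petruschka and Sapir [KPS25] obtained $\tilde O(n^{1+1/c^2})$ edges with dilation $O_r(c)$. Here $\tilde O$ hides powers of $\log n$. These results rest on Euclidean hashing, stable random variables or the Mazur map.

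The second improvement replaces the base $n$ by the doubling constant $\lambda$, which measures the intrinsic dimension of the input. Every metric has a spanner of dilation $O(c)$ with $\tilde O(n\lambda^{1/c})$ edges [FN22], even with two hops [Fil23]. Filtser [Fil23] also gave Euclidean bounds with the exponent $1/c^2$ in terms of the ambient dimension.

We obtain both improvements together, from a single metric hypothesis. The hypothesis is Ball's *Markov type* [Bal92]: a stationary reversible random walk moves, in $t$ steps, a distance of at most about $Mt^{1/p}$ times its step length.

**Our results.** Suppose that $X$ has doubling constant $\lambda$, and Markov type $p\ge1$ with constant $M$. For every $c\ge1$, we prove that $X$ has a spanner with

$$\text{dilation } O(Mc)\qquad\text{and}\qquad O(n\lambda^{1/c^p})\text{ edges}$$

(Theorem 3.2). The hidden constants are absolute. Two hops suffice if the size is increased by a factor of $O(\log^2 n\log(2Mc))$, regardless of the spread of $X$ (Theorem 3.1).

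Euclidean space has $p=2$ and $M=1$, so this contains the main theorem of [HIS13] without its logarithmic factors. The gain is larger when $\lambda$ is small. For instance, if $\lambda=2^{\sqrt{\log n}}$, we get $O(n)$ edges with dilation $O(\log^{1/4}n)$, whereas the bounds above give dilation about $\sqrt{\log n}$ at near-linear size. The theorem also applies to normed spaces with smoothness of power type, to Alexandrov spaces of nonnegative curvature, and to the quadratic Wasserstein space. We know of no earlier improvement over the bounds for general metrics in this generality.

We prove two matching lower bounds.

- For every $p\ge1$, the theorem is optimal over the metrics of Markov type $p$ with constant 1, with no restriction on hops (Theorem 4.1). Consequently, the worst-case size for dilation $c$ in the Wasserstein space $W_2(\mathbb R^3)$ is $n^{1+\Theta(1/c^2)}$, up to constant factors.
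- For $r\ge2$, the worst-case size of 2-hop spanners of dilation $c$ in $\ell_r$ is $n^{1+\gamma}$ with $\gamma=\Theta(\min\{1/c,\,r/c^2\})$, as $n\to\infty$ (Corollary 4.2). Thus, with two hops, $\ell_r$ behaves like a general metric until $c$ is of order $r$.

When $\lambda=n^{\Omega(1)}$, our Euclidean exponent has the same order as that of [HIS13]. We do not settle whether that exponent is optimal for Euclidean spanners with many hops; see [KP26] for this question.

**Our techniques.** We replace locality-sensitive hashing by a random walk. Take any distribution on close pairs, run the associated reversible walk for $k$ steps, and round its position to a net at scale $Mk^{1/p}$ times the step length. By Markov type and doubling, the rounded position has entropy $O(\log\lambda)$ given the start. Some step therefore adds only $O((\log\lambda)/k)$ entropy. At that time, the walks from two close points have overlap $\Omega(\lambda^{-O(1/k)})$ on average. Correlated sampling turns the overlap into a partition, and the minimax theorem makes the guarantee hold for every close pair.

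Several ingredients come from elsewhere. Entropy increments are used to compare walks from neighboring points in the study of harmonic functions [BDKY15]. The correlated sampling is that of [KT02]. Duality was used to obtain data-dependent hashing from nonlinear spectral gaps in [ANN+18]. The passage from partitions to spanners by stars and nets follows [HIS13, FN22, Fil23, KP26]. In the Euclidean case, random projections of doubling sets [IN07] suggest another route to a bound in terms of $\lambda$, but they are not available under Markov type alone.

## 2 Random partitions from Markov type

Balls are closed, and entropy is measured in nats.

**Definition 2.1. (Doubling constant)** The *doubling constant* of $X$ is the least integer $\lambda\ge2$ such that, for every $R>0$, every ball of radius $R$ in $X$ can be covered by $\lambda$ balls of radius $R/2$.

Clearly $\lambda\le n$. For an integer $j\ge0$, a ball of radius $2^jR$ is covered by $\lambda^{j+1}$ balls of radius $R/2$. It therefore contains at most $\lambda^{j+1}$ points whose pairwise distances exceed $R$.

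**Definition 2.2. (Markov type [Bal92])** A metric space $(Y,\rho)$ has *Markov type* $p\ge1$ with constant $M\ge1$ if, for every stationary reversible Markov chain $(Z_t)$ on a finite set, every map $\phi$ from that set to $Y$, and every integer $t\ge1$,

$$\mathbb E\,\rho(\phi(Z_0),\phi(Z_t))^p\le M^p\,t\;\mathbb E\,\rho(\phi(Z_0),\phi(Z_1))^p .$$

The property passes to subsets. By the triangle inequality, every metric has Markov type 1 with constant 1. We use the following known results.

**Lemma 2.1.**

1. *[Bal92] For $1\le r\le2$, the space $\ell_r$ has Markov type $r$ with constant 1.*
2. *[NPSS06] For $2\le r<\infty$, the space $\ell_r$ has Markov type 2 with constant $4\sqrt{r-1}$. A normed space whose modulus of smoothness has power type $p\in(1,2]$ has Markov type $p$, with a constant depending on $p$ and the smoothness constant.*
3. *[Oht09] Alexandrov spaces of nonnegative curvature have Markov type 2 with an absolute constant. These include the Wasserstein spaces $W_2(\mathbb R^d)$ of probability measures with finite second moment [Stu06].*

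Throughout Sections 2 and 3, $X$ is an $n$-point metric with doubling constant $\lambda$, and with Markov type $p$ and constant $M$.

The next notion appears in [FN22], and was named in [KP25].

**Definition 2.3. (Capped partition)** A random partition of $X$ is *$(\tau,q)$-capped at scale $\delta$* if its clusters always have diameter at most $\tau\delta$, and any two points within distance $\delta$ share a cluster with probability at least $q$.

**Lemma 2.2. (Correlated sampling [KT02])** *For each $x\in X$, let $f_x:X\to[0,\infty)$ have sum at most 2 and vanish outside the ball of radius $D$ around $x$. There is a random partition of $X$, with clusters of diameter at most $2D$, in which any $x,y$ share a cluster with probability at least*

$$\frac14\sum_{w\in X}\min\{f_x(w),f_y(w)\}.$$

*Proof.* Draw $(w_1,s_1),(w_2,s_2),\dots$ independently and uniformly from $X\times[0,2]$. Points with $f_x\equiv0$ become singletons. Every other point $x$ joins cluster $j$ for the first $j$ with $s_j<f_x(w_j)$. All members of cluster $j$ are within distance $D$ of $w_j$.

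Suppose that the sum in the statement is positive, and consider the first $j$ that $x$ or $y$ accepts. Both accept it with probability $\sum_w\min\{f_x(w),f_y(w)\}\big/\sum_w\max\{f_x(w),f_y(w)\}$. The denominator is at most 4. ∎

The following lemma is the main step of the paper.

**Lemma 2.3.** *Let $k\ge1$ be an integer, let $\delta>0$, and put $R=Mk^{1/p}\delta$. Let $\nu$ be a symmetric probability distribution on the ordered pairs $(x,y)$ with $\rho(x,y)\le\delta$. There are functions $f_x$ as in Lemma 2.2, with $D=9R$, such that*

$$\mathbb E_{(x,y)\sim\nu}\sum_w\min\{f_x(w),f_y(w)\}\ \ge\ \tfrac12e^{-4}\lambda^{-24/k}.$$

*Proof.* Let $(Z_t)$ be the stationary Markov chain for which $(Z_0,Z_1)$ has law $\nu$. Its states are the points of positive marginal probability, and it is reversible because $\nu$ is symmetric. By Jensen's inequality and Markov type, $\mathbb E\rho(Z_0,Z_t)\le R$ for $0\le t\le k$.

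Let $N\subseteq X$ be a maximal set whose pairwise distances exceed $R$. Fix a map $\pi:X\to N$ with $\rho(x,\pi(x))\le R$, and put $W_t=\pi(Z_t)$. Then

$$\mathbb E\rho(Z_0,W_t)\le2R\qquad(0\le t\le k). \tag{2.1}$$

Let $\mu_t^x$ be the law of $W_t$ given $Z_0=x$, and let $h_t=H(W_t\mid Z_0)$. Note that $h_0=0$.

We first bound $h_k$. Let $J$ be the least nonnegative integer with $\rho(Z_0,W_k)\le2^JR$. If $J\ge1$, then $\rho(Z_0,W_k)/R>2^{J-1}\ge J$. Hence $\mathbb EJ\le2$ by (2.1). Comparing the law of $J$ with the distribution $(2^{-j-1})_{j\ge0}$ gives $H(J)\le(\mathbb EJ+1)\ln2$. Given $Z_0$ and $J$, the point $W_k$ has at most $\lambda^{J+1}$ possible values. Therefore

$$h_k\le(\mathbb EJ+1)(\ln2+\ln\lambda)\le6\ln\lambda .$$

Put $\eta=6(\ln\lambda)/k$. By telescoping, there is $t\in\{0,\dots,k-1\}$ with $h_{t+1}-h_t\le\eta$. Fix this $t$, write $W=W_{t+1}$, and define

$$L=\ln\frac{\mu_t^{Z_1}(W)}{\mu_{t+1}^{Z_0}(W)} .$$

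Given $(Z_0,Z_1)=(x,y)$, the variable $W$ has law $\mu_t^y$. Given only $Z_0=x$, it has law $\mu_{t+1}^x$. So $L$ is almost surely finite, and by stationarity

$$\mathbb EL=H(W\mid Z_0)-H(W\mid Z_1)=h_{t+1}-h_t\le\eta .$$

Moreover,

$$\mathbb Ee^{-L}=\sum_{x,y}\nu(x,y)\sum_{w:\,\mu_t^y(w)>0}\mu_{t+1}^x(w)\le1 .$$

Since $\max\{L,0\}\le L+e^{-L}$, we get $\mathbb E\max\{L,0\}\le\eta+1$. Markov's inequality, applied to this bound and to (2.1), shows that the event

$$\mathcal E=\{L\le4(\eta+1)\ \text{ and }\ \rho(Z_0,W)\le8R\}$$

has probability at least $1/2$. On $\mathcal E$ we also have $\rho(Z_1,W)\le8R+\delta\le9R$.

For a state $x$, define $f_x(w)=\mu_t^x(w)+\mu_{t+1}^x(w)$ if $\rho(x,w)\le9R$, and $f_x(w)=0$ otherwise. For all other points let $f_x\equiv0$. On $\mathcal E$ we have

$$\min\{f_{Z_0}(W),f_{Z_1}(W)\}\ge\min\{\mu_{t+1}^{Z_0}(W),\mu_t^{Z_1}(W)\}\ge e^{-4(\eta+1)}\mu_t^{Z_1}(W).$$

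Using once more the conditional law of $W$, we conclude that

$$
\begin{aligned}
\mathbb E_{\nu}\sum_w\min\{f_x(w),f_y(w)\}
&\ge\mathbb E\,\frac{\min\{f_{Z_0}(W),f_{Z_1}(W)\}}{\mu_t^{Z_1}(W)}\\
&\ge\Pr[\mathcal E]\,e^{-4(\eta+1)}\ \ge\ \tfrac12e^{-4}\lambda^{-24/k}. \qquad ∎
\end{aligned}
$$

**Theorem 2.1.** *For every $c\ge1$ and $\delta>0$, the metric $X$ has a $(\tau,q)$-capped partition at scale $\delta$, where*

$$\tau=450Mc\qquad\text{and}\qquad q=\lambda^{-1/c^p}/500 .$$

*Proof.* Take $k=\lceil24c^p\rceil\le25c^p$. Then $18R=18Mk^{1/p}\delta\le\tau\delta$.

Consider the following finite game. The first player chooses a partition with clusters of diameter at most $\tau\delta$, and the second chooses an ordered pair within distance $\delta$. The first player wins if the pair shares a cluster. Symmetrizing a mixed strategy of the second player does not change any payoff. By Lemmas 2.2 and 2.3, against each such strategy the first player can win with probability at least $\frac18e^{-4}\lambda^{-24/k}\ge q$. The minimax theorem gives one distribution on partitions that achieves this against every pair. ∎

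## 3 Spanners for general dilation

Fix $c\ge1$, and let $\tau$ and $q$ be as in Theorem 2.1. Rescale $X$ so that all nonzero distances exceed 1.

### 3.1 2-Hop spanners

To avoid any dependence on the spread, we nest the partitions at well-separated scales, and change the hub of a point only when its cluster doubles in size.

**Theorem 3.1.** *Let $X$ be an $n$-point metric with doubling constant $\lambda$, and with Markov type $p$ and constant $M$. For every $c\ge1$, it has a 2-hop spanner with dilation $O(Mc)$ and*

$$O\big(n\lambda^{1/c^p}\log^2n\,\log(2Mc)\big)\ \text{edges}.$$

*Proof.* Let $s=\lceil\log_2(8\tau)\rceil$, and fix a residue $a$ modulo $s$. For the levels $i\equiv a\pmod s$, up to $\lceil\log_2\operatorname{diam}X\rceil$, we construct nested partitions $Q_i$. Each cluster of $Q_i$ will have diameter at most $4\tau2^i$, and one of its points will be its *leader*. For $i<0$, the clusters are singletons.

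Let $i\ge0$. The clusters of $Q_{i-s}$ have diameter at most $4\tau2^{i-s}\le2^{i-1}$. Sample a fresh capped partition at scale $2^{i+1}$, and merge those clusters of $Q_{i-s}$ whose leaders it puts together. A merged cluster has diameter at most $\tau2^{i+1}+2^i\le4\tau2^i$. It inherits the leader of a largest constituent.

Join every point to each leader that it has during this process. Whenever its leader changes, its cluster at least doubles in size. So we add at most $n\log_2n$ edges.

Suppose that $2^{i-1}<\rho(x,y)\le2^i$ and $i\equiv a$. The leaders of $x$ and $y$ in $Q_{i-s}$ are within distance $2^{i+1}$. Conditioned on the earlier levels, $x$ and $y$ thus share a cluster of $Q_i$ with probability at least $q$. In that case, the path through their leader has at most two edges and length at most $8\tau2^i<16\tau\rho(x,y)$.

Repeat the construction $\lceil2(\ln n)/q\rceil$ times, independently, for each of the $s$ residues. Each pair fails with probability at most $n^{-2}$, so for some outcome no pair fails. The union has the stated size. ∎

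### 3.2 Removing the logarithmic factors

With more hops, we need not use every point in $(\log n)/q$ partitions. We first treat a single scale.

**Lemma 3.1.** *For every $A\subseteq X$ and $\delta>0$, there is a graph on $A$ with at most $5|A|/q$ edges, in which any two points within distance $\delta$ are joined by a path of length at most $14\tau\delta$.*

*Proof.* Let $B(x)$ be the ball of radius $\delta$ around $x$ in $A$, and let $d(x)=|B(x)|$. Scan $A$ in nonincreasing order of $d(x)$. If $B(x)$ is disjoint from the balls of all earlier centers, declare $x$ a *center* and set $\sigma(x)=x$. Otherwise, let $\sigma(x)$ be an earlier center whose ball meets $B(x)$, and add the edge $\{x,\sigma(x)\}$.

In both cases $\rho(x,\sigma(x))\le2\delta$ and $d(x)\le d(\sigma(x))$. For a center $z$, let $a(z)=|\sigma^{-1}(z)|$. The balls of the centers are disjoint, so

$$\sum_z\big(a(z)+d(z)\big)\le2|A|. \tag{3.1}$$

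A *link* is a pair of distinct centers $\{\sigma(x),\sigma(y)\}$ with $\rho(x,y)\le\delta$. Its endpoints are within distance $5\delta$. A center $z$ belongs to at most $a(z)d(z)\le e^{a(z)+d(z)}$ links.

Put $L_z=\lceil(a(z)+d(z))/q\rceil$, and sample independent capped partitions $P_1,P_2,\dots$ at scale $5\delta$. In each cluster of $P_j$, add a star on the centers $z$ that have $L_z\ge j$. By (3.1), the stars have at most $\sum_zL_z\le|A|+2|A|/q$ edges in total.

The probability that no star contains both endpoints of a link $\{z,z'\}$ is at most

$$(1-q)^{\min\{L_z,L_{z'}\}}\le e^{-a(z)-d(z)}+e^{-a(z')-d(z')} .$$

Summing over links, the expected number of missed links is at most the number of centers. Fix an outcome with at most $|A|$ missed links, and add these links as edges.

The graph has at most $3|A|+2|A|/q\le5|A|/q$ edges. If $\rho(x,y)\le\delta$, the route through $\sigma(x)$ and $\sigma(y)$ has length at most $4\delta+10\tau\delta\le14\tau\delta$. ∎

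**Theorem 3.2.** *Let $X$ be an $n$-point metric with doubling constant $\lambda$, and with Markov type $p$ and constant $M$. For every $c\ge1$, it has a spanner with dilation $O(Mc)$ and $O(n\lambda^{1/c^p})$ edges.*

*Proof.* Let $N_0=X$. For $i\ge1$, let $N_i$ be a maximal subset of $N_{i-1}$ whose pairwise distances exceed $2^i$. Join each point of $N_{i-1}\setminus N_i$ to a point of $N_i$ within distance $2^i$. This uses $n-1$ edges. Along them, every $x$ reaches a point $x_i\in N_i$ by a path of length less than $2^{i+1}$.

Let $A_i$ consist of the points of $N_i$ that have another point of $N_i$ within distance $6\cdot2^i$. For every $i\ge0$, add the graph of Lemma 3.1 for $A_i$, with $\delta=6\cdot2^i$.

To bound the dilation, suppose that $2^i\le\rho(x,y)<2^{i+1}$. Then $\rho(x_i,y_i)<6\cdot2^i$, so either $x_i=y_i$ or both points lie in $A_i$. Hence $x$ and $y$ are joined by a path of length at most

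$$4\cdot2^i+84\tau2^i\le88\tau\rho(x,y).$$

To bound the size, we count as in [KP26, Claim 4.2]. The graph on $A_i$ formed by the pairs within distance $6\cdot2^i$ has no isolated vertex. A minimal edge cover of it partitions $A_i$ into stars, each with at least two points and with diameter at most $12\cdot2^i$. At most one point of each star belongs to $N_{i+4}$. Therefore

$$\sum_{i\ge0}|A_i|\le2\sum_{i\ge0}\big(|N_i|-|N_{i+4}|\big)\le8n .$$

The spanner thus has at most $n+40n/q=O(n\lambda^{1/c^p})$ edges. ∎

**Corollary 3.1.** *Let $X$ be a set of $n$ points with doubling constant $\lambda$ in Euclidean space, or in any Alexandrov space of nonnegative curvature. For every $c\ge1$, it has a spanner with dilation $O(c)$ and $O(n\lambda^{1/c^2})$ edges. In particular, it has a spanner with dilation $O(\sqrt{\log\lambda})$ and $O(n)$ edges. For $X\subset\ell_r$ with $r\ge2$, the same holds with the dilation multiplied by $\sqrt r$.*

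*Proof.* Combine Theorem 3.2 with Lemma 2.1. For linear size, take $c=\sqrt{\log_2\lambda}$. ∎

## 4 Lower bounds

### 4.1 Any number of hops

We show that Theorem 3.2 cannot be improved under its hypotheses when $M=1$. The examples are snowflakes of graphs of large girth. The rank argument is in the spirit of Rabinovich and Raz [RR98].

**Theorem 4.1.** *Let $p,c\ge1$, and let $m\ge2$ and $b\ge1$ be integers. There is a metric on $n=bm$ points, with Markov type $p$ and constant 1, and with doubling constant at most $m+1$, for which every spanner of dilation at most $c$ has at least $\frac15\,n\,m^{1/(2c^p)}$ edges. This metric has the form $d^{1/p}$ for a metric $d$.*

*Proof.* Let $g=\lfloor c^p\rfloor+1\le2c^p$. We need a connected graph $H$ on $m$ vertices with at least $m^{1+1/g}/5$ edges and no cycle of length at most $g$.

If $m<2^g$, a tree will do. Otherwise, include each edge independently with probability $m^{1/g-1}$. The expected number of edges is at least $\frac38m^{1+1/g}$, and the expected number of cycles of length at most $g$ is at most

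$$\sum_{j=3}^g\frac{m^{j/g}}{2j}\le\frac m3\le\frac16m^{1+1/g}.$$

In a suitable outcome, deleting an edge from each such cycle leaves enough edges. Then connect the components by bridges.

Take $b$ copies of $H$, numbered from 1, and put $K=m+(2c)^p$. Within a copy, let $d$ be the shortest-path metric. Between distinct copies $i$ and $j$, let $d=K^{\max\{i,j\}}$. Then $d$ is a metric, and so is $\rho=d^{1/p}$. The triangle inequality for $d$ shows that $\rho$ has Markov type $p$ with constant 1.

Next we check the doubling constant. A ball contained in one copy is covered by $m$ singletons. If a ball of radius $R$ meets several copies, and $i$ is the last of them, then $R\ge K^{i/p}$. The copies before $i$ have joint diameter at most $K^{(i-1)/p}\le R/2$. So $m+1$ balls of radius $R/2$ suffice.

Now let $G$ be a spanner of dilation at most $c$. Fix a copy of $H$, and let $E'$ be the set of edges of $G$ inside it. Send each edge of $E'$ to the indicator vector of a fixed shortest path in $H$ between its endpoints. This defines a linear map from $\mathbb F_2^{E'}$ to $\mathbb F_2^{E(H)}$. We claim that it is onto.

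Let $e$ be an edge of $H$. Its endpoints are joined in $G$ by a simple path $u_0,\dots,u_l$ of length at most $c$. This path stays in the copy, since $K>c^p$, and

$$\sum_jd(u_{j-1},u_j)\le\Big(\sum_j\rho(u_{j-1},u_j)\Big)^p\le c^p<g .$$

The image of the path, plus $e$, is therefore a set of at most $g$ edges of $H$ in which all degrees are even. Such a set is empty, because $H$ has no cycle of length at most $g$. So $e$ is in the image, proving the claim.

It follows that $|E'|\ge|E(H)|\ge m^{1+1/(2c^p)}/5$. Summing over the copies completes the proof. ∎

**Corollary 4.1.** *Let $c\ge1$ and $n\ge2$. Every $n$-point subset of $W_2(\mathbb R^3)$ has a spanner of dilation $c$ with $O(n^{1+O(1/c^2)})$ edges. For some such subset, every spanner of dilation $c$ has at least $\frac15n^{1+1/(8c^2)}$ edges.*

*Proof.* The upper bound follows from Corollary 3.1 when $c$ exceeds an absolute constant, and from the complete graph otherwise. For the lower bound, Andoni, Naor and Neiman [ANN18] proved that, for every finite metric $d$ and every $\varepsilon>0$, the metric $\sqrt d$ embeds into $W_2(\mathbb R^3)$ with distortion $1+\varepsilon$. Apply this with $\varepsilon=1$ to the metric of Theorem 4.1 for $p=2$, $b=1$ and dilation $2c$. ∎

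### 4.2 2-Hop spanners in $\ell_r$

We extend the hypercube lower bound of [HIS13] so that it captures the dependence on $r$. Fix $r\ge2$ and positive integers $k$ and $B$. Let $X=(\{0,1\}^k)^B$, so that a point $x=(x_1,\dots,x_B)$ consists of $B$ blocks and $n=2^{kB}$.

Map $x$ to the function $(b,\epsilon)\mapsto\langle x_b,\epsilon\rangle$ on $\{1,\dots,B\}\times\{-1,1\}^k$. Let $\rho$ be the $L_r$ distance between these functions, under the uniform probability measure. Thus $(X,\rho)$ is isometric to a subset of $\ell_r$. We write $|x\oplus y|$ for the Hamming distance.

Call $x$ and $y$ *adjacent* if they differ in exactly one coordinate of every block. Adjacent points have $\rho(x,y)=1$, and every point is adjacent to $k^B$ others.

The next lemma uses a special case of the moment estimates for Rademacher sums in [Hit93]. We include its proof.

**Lemma 4.1.** *Let $\theta=\frac17\min\{1,\sqrt{r/k}\}$. Then $\rho(x,y)\ge\theta\,|x\oplus y|/B$ for all $x,y\in X$.*

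*Proof.* Let $S_j$ be a sum of $j$ independent uniform signs. If $x$ and $y$ differ in $j_b$ coordinates of block $b$, the power mean inequality gives $\rho(x,y)\ge\frac1B\sum_b\|S_{j_b}\|_r$. It suffices to show that $\|S_j\|_r\ge\theta j$ for $j\le k$.

If $j\le r$, then $S_j=j$ with probability at least $2^{-r}$, so $\|S_j\|_r\ge j/2$.

If $j>r$, put $u=\lfloor r\rfloor\ge r/2$ and $s=\lfloor j/u\rfloor\ge j/(2u)$. Form $u$ disjoint groups of $s$ signs. The sum of group $i$ is distributed as an independent uniform sign $\xi_i$ times a copy of $|S_s|$. Taking the conditional expectation given $\xi_1,\dots,\xi_u$ yields $\|S_j\|_r\ge\mathbb E|S_s|\cdot\|S_u\|_r$.

Since $\mathbb ES_s^2=s$ and $\mathbb ES_s^4\le3s^2$, Hölder's inequality gives $\mathbb E|S_s|\ge\sqrt{s/3}$. Hence

$$\|S_j\|_r\ge\frac u2\sqrt{\frac s3}\ge\sqrt{\frac{rj}{48}}\ge\frac j7\sqrt{\frac rk}. \qquad ∎$$

**Lemma 4.2.** *If $S\subseteq X$ lies in a Hamming ball of radius $kB/8$, then it contains at most $(11/16)^Bk^B|S|$ ordered adjacent pairs.*

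*Proof.* By translation, assume that the ball is centered at 0, and let $|x|$ denote Hamming weight. Fix $x\in S$, and let $\alpha_b$ be the fraction of ones in its block $b$. The average of the $\alpha_b$ is at most $1/8$. For a uniformly random $y$ adjacent to $x$, the arithmetic-geometric mean inequality gives

$$\mathbb E\,2^{|x|-|y|}=\prod_{b=1}^B\Big(\frac12+\frac32\alpha_b\Big)\le\Big(\frac{11}{16}\Big)^B .$$

Multiply by $k^B$ and sum over $x\in S$. Each unordered adjacent pair inside $S$ contributes $2^{|x|-|y|}+2^{|y|-|x|}\ge2$ to the left side. ∎

**Theorem 4.2.** *Let $r\ge2$ and $c\ge1$, and put $k=\lceil\max\{56c,(56c)^2/r\}\rceil$. For every $B\ge1$, every 2-hop spanner of dilation at most $c$ for the above $n$-point subset of $\ell_r$ has at least $\frac14n^{1+1/(2k)}$ edges.*

*Proof.* Let $G=(X,E)$ be such a spanner. For $z\in X$, let $U_z$ consist of $z$ and those of its neighbors in $G$ that are within distance $c$. The choice of $k$ gives $\theta k\ge8c$. By Lemma 4.1, $U_z$ therefore lies in a Hamming ball of radius $kB/8$.

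An adjacent pair is joined by a path with at most two edges and length at most $c$, so it lies in some $U_z$. By Lemma 4.2,

$$nk^B\le\Big(\frac{11}{16}\Big)^Bk^B\sum_z|U_z|\le\Big(\frac{11}{16}\Big)^Bk^B\,(n+2|E|).$$

As $G$ is connected, $n\le2|E|$. Thus $4|E|\ge n(16/11)^B\ge n2^{B/2}=n^{1+1/(2k)}$. ∎

**Corollary 4.2.** *Let $m_r(n,c)$ be the least number of edges that suffices for a 2-hop spanner of dilation $c$ on every $n$-point subset of $\ell_r$. For all $r\ge2$ and $c\ge1$,*

$$\limsup_{n\to\infty}\frac{\log(m_r(n,c)/n)}{\log n}=\Theta\Big(\min\Big\{\frac1c,\frac r{c^2}\Big\}\Big),$$

*with absolute constants.*

*Proof.* The lower bound is Theorem 4.2. For the upper bound, Theorem 3.1 shows that the exponent is at most $(CM/c)^p$ whenever $c\ge CM$, where $C$ is an absolute constant. For $c<CM$, the complete graph gives the same bound. Apply this with $(p,M)=(1,1)$ and with $(p,M)=(2,4\sqrt{r-1})$. ∎
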